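# The number of new controls needed to validate a long list of independent hits has a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-using controls in a replication study saves samples, but gives up protection against confounding in the re-used cohort. Liley suggests checking the hits against new controls. This paper determines how small the new cohort can be when the aim is to bound the proportion of false hits.

The setting is a list of $M\to\infty$ independent common variants with small effects, whose frequencies in the existing cohorts are accurately known. Allele counts in the new cohort are binomial. Suppose each apparent effect is $\Delta$ on the arcsine scale. The false discovery proportion must be held below $q$ under arbitrary confounding of the shared controls, and the list should be confirmed whenever the two control populations differ at no more than a proportion $\epsilon<q$ of hits.

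The number of new alleles needed then has an explicit sharp threshold. When $\Delta\log M\to0$ it is asymptotic to
$$\frac{\omega^2}{\Delta^2\log M},\qquad \omega=2\arcsin\sqrt{\frac{\epsilon(1-q)}{q(1-\epsilon)}},$$
and for longer lists it falls to a floor of $\omega/\Delta$. Above the threshold, an explicit procedure confirms the whole list. Below it, no procedure can reliably confirm any fixed fraction of the list, however many cases and shared controls are available. For unequal effects, the best worst-case confidence bound on the false discovery proportion is found to within $o(1)$.

## Introduction

Liley [1] reduces the cost of two-stage association studies by using the discovery controls $C_0$ again at the replication stage. The resulting procedures, methods B and C, keep the usual type-1 error rate when no cohort is confounded. If the allele frequency in $C_0$ is systematically wrong, or 'aberrant', their error rate can approach 1. The suggested remedy is to compare control cohorts at the hits. The same paper proposes 'partial replication', in which the only new samples are controls. Both proposals raise the question of how far the new control cohort $C_0'$ can be reduced.

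For a single SNP there is little room. Even if the other cohorts are infinite, $C_0'$ must distinguish the case frequency from the shared-control frequency, which takes of order $\Delta^{-2}$ samples. A related limit on borrowing in clinical trials is given in [2]. Established false discovery rate procedures for replication also rely on evidence at individual SNPs [3]. However, the *proportion* of null hypotheses can be bounded when none of them can be identified [4, 5, 6].

The closest earlier result is due to Carpentier and Verzelen [7], who test the number of non-zero means in a Gaussian vector. Their bounds show, up to unspecified constants, that a dense set of means becomes countable at a size of $(\log M)^{-1/2}$ standard errors. This corresponds to a sample size of order $1/(\Delta^2\log M)$, so that order is not new here. Brennan et al. [8] use small pilot experiments to count non-null effects. For binomial counts with $N$ trials, the mixing distribution can be estimated at rates $1/N$ and $1/\sqrt{N\log M}$ in different ranges of $N$, again up to constants [9, 10, 11].

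This paper obtains upper and lower bounds for the validation problem which match, including the constant. They hold in the exact binomial model, at any relative growth of $N$ and $M$, and so also describe the transition between the two ranges. The lower bound extends to procedures which confirm only a selected part of the list. I am not aware of earlier results of this precision.

Several ingredients are classical. Lower bounds from priors with matching moments or Fourier transforms are used in [7, 12, 13]. The priors below come from a two-point version of M. Riesz's interpolation formula [14], and the test functions are the extremal functions of the Bernstein–Szegő inequality [15].

## Results

### Overview of method

We assume that $M$ hits have been found without using $C_0'$, for example by method B with $C_0'$ held back. Allele frequencies are written as $\mu(\theta)=\sin^2(\theta/2)$, with $\theta\in[0,\pi]$. On this scale, hit $j$ has known frequency $a_j$ in cases and $b_j$ in $C_0$. Its apparent effect is $\Delta_j=|a_j-b_j|>0$.

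The new cohort has $n_0'$ individuals and $N=2n_0'$ alleles per SNP. It gives independent counts
$$X_j\sim\mathrm{Bin}(N,\mu(\theta_j)),\qquad j=1,\dots,M,$$
where $\theta\in[0,\pi]^M$ is unknown and unrestricted.

Hit $j$ is called *false* if $|\theta_j-a_j|\le\rho\Delta_j$. It is *concordant* if $|\theta_j-b_j|\le\rho\Delta_j$, and *discordant* otherwise. The tolerance $\rho\in[0,1/2)$ allows for sampling error in the existing cohorts (see methods section). With $\rho=0$, a false hit is a null SNP with aberrance in $C_0$, the event against which methods B and C give no protection. We write $F(\theta)$ for the proportion of false hits, and $\Theta_\epsilon$ for the set of $\theta$ with at most $\epsilon M$ discordant hits.

A statistic $U$ is a *valid bound* if $\Pr_\theta(U\ge F(\theta))\ge1-\eta$ for **every** $\theta$. The set $\Theta_\epsilon$ is used only to assess power. Randomised procedures are allowed throughout.

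The proposed procedure is termed method D. For each hit, choose a polynomial $P_j(\mu)$ of degree at most $N$ which is non-negative on $[0,1]$ and at least 1 wherever the hit would be false. Replacing $\mu^r$ by $\binom{X_j}{r}/\binom Nr$ gives an unbiased estimator $\hat P_j$. Put $V_j=\max_\mu\mathrm{var}_\mu(\hat P_j)$ and
$$U=\frac1M\sum_j\hat P_j+\frac1M\Big(\frac1\eta\sum_jV_j\Big)^{1/2}.\tag{1}$$
The first term has mean at least $F(\theta)$, so Chebyshev's inequality makes $U$ valid for all $M$ and $N$. The polynomials are specified in the methods section.

### General properties

Limits are taken with $\epsilon,\eta\in(0,1)$ fixed, under the following condition.

**(A)** $M,N\to\infty$, $\max_j\Delta_j\to0$ and $\rho\to0$. All $a_j,b_j$ lie in $[c,\pi-c]$ for a fixed $c>0$.

No relation between the rates is assumed. For $0\le k\le N$ define
$$\Psi_N(k)=(N+k)\log(1+k/N)+(N-k)\log(1-k/N),$$
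and let $\kappa$ be the largest real $k\le N$ with $\Psi_N(k)\le\log M$. Informally, $\kappa$ is the highest degree at which averages of bounded polynomials can be estimated from the new cohort. Set
$$s_j=\sin^2\!\big(\tfrac12\min(\kappa\Delta_j,\pi)\big),\qquad g(u,s)=\frac{u}{u+(1-u)s},$$
$$Q=\max\Big\{\frac1M\sum_jg(u_j,s_j):\ u\in[0,1]^M,\ \frac1M\sum_ju_j\le\epsilon\Big\}.\tag{2}$$

**Theorem 1.** *Under (A), the following hold for every $\xi>0$.*

*(i) Method D satisfies $\inf_{\theta\in\Theta_\epsilon}\Pr_\theta(U\le Q+\xi)\to1$.*

*(ii) Every valid bound satisfies $\limsup\,\inf_{\theta\in\Theta_\epsilon}\Pr_\theta(U\le Q-\xi)\le\eta$.*

The probability $\eta$ in (ii) can be had by ignoring the data and reporting $U=0$ at random. Thus $Q$ is the smallest false discovery proportion which can be reliably certified on $\Theta_\epsilon$. The two parts are proved in appendices 1.2 and 1.3.

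If all $\Delta_j$ equal $\Delta$, concavity of $g$ in $u$ shows that $u_j=\epsilon$ is optimal, and
$$\frac{Q}{1-Q}=\frac{\epsilon}{1-\epsilon}\cdot\frac{1}{\sin^2\!\big(\frac12\min(\kappa\Delta,\pi)\big)}.\tag{3}$$
Once $\kappa\Delta\ge\pi$ we have $Q=\epsilon$, which is also the worst-case value for an infinite new cohort.

### Prospective study design

A study might instead confirm a subset $L$ of the hits, chosen using the new data. Call such a procedure *valid* if, for every $\theta$, the probability that $L$ contains more than $q|L|$ false hits is at most $\eta$. We say that it *succeeds* on a set $\Theta$ if $\inf_{\theta\in\Theta}\Pr_\theta(|L|=M)\to1$. It *fails* on $\Theta$ if
$$\limsup\,\inf_{\theta\in\Theta}\Pr\nolimits_\theta(|L|\ge\xi M)\le\eta\quad\text{for every }\xi>0.$$

Fix $q\in(\epsilon,1)$ and put $\omega=2\arcsin\sqrt{\epsilon(1-q)/(q(1-\epsilon))}$. Let $N^*$ be the least real $N\ge\omega/\Delta$ with $\Psi_N(\omega/\Delta)\le\log M$.

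**Theorem 2.** *Assume (A), with all $\Delta_j=\Delta$.*

*(i) If $\liminf N/N^*>1$, the procedure which confirms all hits when method D gives $U\le q$, and none otherwise, is valid and succeeds on $\Theta_\epsilon$.*

*(ii) If $\limsup N/N^*<1$, every valid procedure fails on $\Theta_\epsilon$.*

The proof is in appendix 1.4, and table 1 shows the size of $N^*$. Part (ii) holds with the population frequencies of the other cohorts known exactly. It therefore applies however large those cohorts are, and however they are pooled with $C_0'$.

**Table 1.** Number of new alleles needed for a common effect $\Delta$.

| Aim | Range | Alleles |
|---|---|---|
| Test one hit at fixed error and power | any | order $\Delta^{-2}$ |
| Confirm the list | $\Delta\log M\to0$ | $N^*\sim\omega^2/(\Delta^2\log M)$ |
| Confirm the list | $\Delta\log M<\omega\log4$ | $\Psi_{N^*}(\omega/\Delta)=\log M$ |
| Confirm the list | $\Delta\log M\ge\omega\log4$ | $N^*=\omega/\Delta$ |

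The floor has an exact explanation. Whenever $N<\omega/\Delta$, lemma 3 constructs two distributions for $\theta_j$ which give *identical* laws for $X_j$. Under one, the hit is concordant with probability at least $1-\epsilon$. Under the other, it is false with probability greater than $q$.

### Bounded discordance

The set $\Theta_\epsilon$ allows aberrance of any size, as do the error bounds tabulated in [1]. This is what limits the saving to a logarithmic factor. Let $\Theta_\epsilon^\circ$ be the subset of $\Theta_\epsilon$ on which
$$|\mu(\theta_j)-\mu(b_j)|\le|\mu(a_j)-\mu(b_j)|\quad\text{for all }j.$$

**Proposition 1.** *Assume (A), with $\rho=0$ and all $\Delta_j=\Delta$. If $N\Delta^2\sqrt M\to\infty$, some valid procedure succeeds on $\Theta^\circ_\epsilon$. If $N\Delta^2\sqrt M\to0$, every valid procedure fails on $\Theta^\circ_\epsilon$.*

This follows from a standard second-moment argument (appendix 1.5) and is included for comparison. The same order appears for two-point Gaussian mixtures in [8].

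## Discussion

Under (A), the protection lost by sharing controls can be restored for a list of hits with a vanishing fraction of the new controls needed for a single hit. Theorem 2 gives the limit of this saving. In particular, no post-hoc comparison of the control cohorts can get below $N^*$ while keeping power on $\Theta_\epsilon$.

The guarantee concerns the list, and says nothing about which hits are false. It does not cover errors of sign, or aberrance in the cases. The upper bound relies on independent binomial counts, so linkage disequilibrium, relatedness and departures from Hardy–Weinberg equilibrium are not covered.

The threshold is asymptotic, and the proof uses a margin which shrinks no faster than $(\log M)^{-1/2}$. For lists of realistic length, $N^*$ may understate the requirement considerably, and should not be used directly as a sample size. The validity of (1) and the example behind the floor hold at all sample sizes.

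## Methods

### Definitions

Write
$$p_x(\theta)=\binom Nx\sin^{2x}(\theta/2)\cos^{2(N-x)}(\theta/2),\qquad m_\nu(x)=\int p_x\,d\nu.$$
Each $p_x$ is an even trigonometric polynomial of degree $N$. The laws $p(\theta)$ and $p(\theta')$ have Hellinger affinity $\cos^N((\theta-\theta')/2)$, so
$$\|p(\theta)-p(\theta')\|_1\le2\sqrt{1-\cos^{2N}((\theta-\theta')/2)}\le\sqrt N\,|\theta-\theta'|.\tag{4}$$

Differentiation and Taylor expansion give
$$\Psi_N(k)=2\sup_{y\ge0}(ky-N\log\cosh y)=\sum_{r\ge1}\frac{k^{2r}}{r(2r-1)N^{2r-1}}.\tag{5}$$
For $k<N$, the supremum is attained at $\tanh y=k/N$. Hence $\Psi_N$ is convex, and $k^2/N\le\Psi_N(k)\le(\log4)k^2/N$. Also $\Psi_{\lambda N}(\sqrt\lambda\,k)\le\Psi_N(k)$ for $\lambda\ge1$. Regarding $\kappa$ as a function of real $N$, we obtain
$$\frac{\kappa^2}{N}\ge\min\Big(N,\frac{\log M}{\log4}\Big)\to\infty,\qquad \kappa(\lambda N)\ge\sqrt\lambda\,\kappa(N)\quad(\lambda\ge1).\tag{6}$$
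The last three rows of table 1 follow from $\Psi_k(k)=k\log4$, and from $\Psi_N(k)\sim k^2/N$ when $k/N\to0$.

### Choice of polynomials

Let $u^*$ attain the maximum in (2), and put
$$h_j=u_j^*+(1-u_j^*)s_j,\qquad t_j=\frac{(1-u_j^*)\sqrt{s_j(1-s_j)}}{h_j}.$$
Set
$$\delta=\min(\kappa,\log M)^{-1/2},\qquad l=\lfloor\delta\kappa\rfloor,\qquad k_j=\big\lfloor\min\big((1-3\delta)\kappa,\ \pi/\Delta_j\big)\big\rfloor.$$
With $x_j(\theta)=\frac12k_j(\theta-a_j)\,\mathrm{sign}(b_j-a_j)$, there is a phase $\chi_j$ such that
$$f_j^\circ(\theta):=\big(\cos x_j(\theta)-t_j\sin x_j(\theta)\big)^2=\frac{1+t_j^2}{2}\big(1+\cos(k_j\theta-\chi_j)\big).$$

This function need not be even, so it need not be a polynomial in $\mu$. Let $\sigma_l$ be the Fejér mean of degree $l$ of $\mathrm{sign}(\sin\theta)$. It is odd, satisfies $|\sigma_l|\le1$, and tends to 1 uniformly on compact subsets of $(0,\pi)$. Define
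$$f_j(\theta)=\frac{1+t_j^2}{2}\big(1+\cos\chi_j\cos k_j\theta+\sigma_l(\theta)\sin\chi_j\sin k_j\theta\big).$$
This is even, and hence a polynomial of degree at most $k_j+l$ in $\cos\theta=1-2\mu$. The Cauchy–Schwarz inequality gives $0\le f_j\le1+t_j^2$.

Take $P_j$ to be $f_j$ divided by its minimum on $|\theta-a_j|\le\rho\Delta_j$. If $\delta\ge1/3$ or that minimum is zero, take $P_j=1$. Under (A), neither exception occurs for large $M$.

### Sampling error in the existing cohorts

Suppose $a_j,b_j$ are observed binomial frequencies in cohorts of at least $n$ individuals. The list may be selected from a set $S$ of SNPs by any rule which ensures $\Delta_j\ge\Delta_0$, for a preset $\Delta_0$.

Two Bernoulli laws at distance $r$ on the arcsine scale have Kullback–Leibler divergence at least $-2\log\cos(r/2)\ge r^2/4$. By the Chernoff and union bounds, all observed frequencies are within $\rho\Delta_0$ of their population values, except with probability at most
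$$4|S|\exp(-n\rho^2\Delta_0^2/2).$$
Outside this event, each hit at which the new controls have the population frequency of the cases is false in the sense above. Each hit at which they have that of $C_0$ is concordant. Adding this probability to $\eta$ gives an unconditional guarantee. Both it and $\rho$ can be made to vanish if $n\Delta_0^2/\log|S|\to\infty$.

## 1 Appendices

### 1.1 Variance of polynomial estimators

The use of a beta integral with Parseval's identity in the next proof follows lemma 4.4 of [10]. For the Chebyshev polynomial of degree $d$, that lemma bounds the second moment by $(N+1)^2e^{2d^2/N}$. The sharp threshold needs the smaller exponent $\Psi_N$, with no factor of $N$.

**Lemma 1.** *Let $d<k\le N$, and let $P$ be a real polynomial of degree at most $d$ with $|P|\le1$ on $[0,1]$. Then for all $\mu\in[0,1]$,*
$$E_\mu\hat P^2\le\frac{k}{k-d}\,e^{\Psi_N(k)}.$$

*Proof.* By continuity we may take $0<\mu<1$. Put $\sigma^2=\mu(1-\mu)$ and expand $P(\mu+\sigma w)=\sum_rc_rw^r$. Write $X=Y_1+\dots+Y_N$ with independent Bernoulli $Y_i$. Then
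$$\hat P=\sum_rc_r\binom Nr^{-1}\sum_{|I|=r}\ \prod_{i\in I}\frac{Y_i-\mu}{\sigma},$$
because the right side is a function of $X$ which is unbiased for $P$ at every frequency, and such a function is unique. At frequency $\mu$ the products are orthonormal, so
$$E_\mu\hat P^2=\sum_rc_r^2\binom Nr^{-1}=(N+1)\int_0^\infty\frac{\sum_rc_r^2t^r}{(1+t)^{N+2}}\,dt.\tag{7}$$

For complex $w$ and $z=\mu+\sigma w$, the Cauchy–Schwarz inequality gives
$$|z|+|1-z|=\sqrt\mu\,\big|\sqrt\mu+w\sqrt{1-\mu}\big|+\sqrt{1-\mu}\,\big|\sqrt{1-\mu}-w\sqrt\mu\big|\le\sqrt{1+|w|^2}.$$
Bernstein's growth inequality [15] states that $|P(z)|\le e^{dy}$ whenever $y\ge0$ and $|z|+|1-z|\le\cosh y$. Applying Parseval's identity on $|w|=\sinh y$ shows that $\sum_rc_r^2t^r\le e^{2dy}$ at $t=\sinh^2y$. Substituting in (7) and integrating by parts,
$$E_\mu\hat P^2\le1+2d\int_0^\infty e^{2dy}(\cosh y)^{-2N-2}\,dy.$$
By (5), $(\cosh y)^{-2N}\le e^{\Psi_N(k)-2ky}$. The right side is therefore at most $1+\frac{d}{k-d}e^{\Psi_N(k)}$, which implies the claim. ∎

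### 1.2 Performance of method D

Define
$$\ell_j(u)=(1-u)\big(\sqrt{1-s_j}-t_j\sqrt{s_j}\big)^2+u(1+t_j^2).$$

**Lemma 2.** *Every $u$ feasible in (2) satisfies $M^{-1}\sum_j\ell_j(u_j)\le Q$. Also $t_j^2\le1/\epsilon$ for all $j$.*

*Proof.* The derivative of $g(\cdot,s_j)$ at $u_j^*$ is $\lambda_j=s_j/h_j^2$. Substitution gives
$$\ell_j(0)=\frac{(1-s_j)(u_j^*)^2}{h_j^2}=g(u_j^*,s_j)-\lambda_ju_j^*,\qquad \ell_j(1)=\ell_j(0)+\lambda_j.$$
Thus $\ell_j$ is the tangent line at $u_j^*$. Optimality of $u^*$ on a convex set gives $\sum_j\lambda_j(u_j-u_j^*)\le0$, which is the first claim.

If $u_j^*=1$ then $t_j=0$. Otherwise $\lambda_j\le\lambda_i$ whenever $u_i^*>0$, or we could improve $u^*$ by moving mass from $i$ to $j$. Since $g$ is strictly increasing in $u$, we have $\sum_iu_i^*=M\epsilon$. Hence
$$\lambda_jM\epsilon\le\sum_i\lambda_iu_i^*\le\sum_ig(u_i^*,s_i)\le M.$$
Finally, $t_j^2\le\lambda_j$ by the definition of $t_j$. ∎

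*Proof of theorem 1(i).* All error terms below are uniform in $j$ and $\theta$. By (6), $\delta\to0$ and $l\to\infty$. The $t_j$ are bounded, so $f_j-f_j^\circ=o(1)$ on $[c/2,\pi-c/2]$. Also $k_j\Delta_j\le\pi$, and $k_j\Delta_j=\min(\kappa\Delta_j,\pi)+o(1)$.

Where hit $j$ is false, $|x_j|\le\pi\rho/2$, so $f_j=1+o(1)$. Therefore $P_j\le\ell_j(1)+o(1)$ everywhere. Where the hit is concordant, $x_j=k_j\Delta_j/2+o(1)$, so $P_j=\ell_j(0)+o(1)$.

For $\theta\in\Theta_\epsilon$, apply lemma 2 with $u_j$ the indicator of discordance. This shows that the first term of (1) has mean at most $Q+o(1)$.

Each $P_j$ is $O(1)$ and has degree at most $(1-2\delta)\kappa$. Apply lemma 1 with $k=(1-\delta)\kappa$. Convexity gives $\Psi_N(k)\le(1-\delta)\log M$, so
$$M^{-2}\sum_jV_j=O(\delta^{-1}M^{-\delta})=O\big(\sqrt{\log M}\,e^{-\sqrt{\log M}}\big)\to0.$$
Both the variance of the first term of (1) and the second term therefore vanish. ∎

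### 1.3 Indistinguishable patterns of aberrance

**Lemma 3.** *Let $1\le k\le N$ be an integer, $u\in[0,1]$, and $a\ne b$ points of $[0,\pi]$. Put $\Delta=|a-b|$ and $s=\sin^2(\frac12\min(k\Delta,\pi))$. There are probability measures $\nu^+,\nu^-$ on $[0,\pi]$ with*
$$\nu^+\{b\}\ge1-u,\qquad\nu^-\{a\}\ge g(u,s),$$
*and the following properties.*

*(i) If $k=N$, then $m_{\nu^+}=m_{\nu^-}$.*

*(ii) If $k<N$ and $\Psi_N(k)\ge2$, there is a probability measure $\tau$ on $[0,\pi]$ such that*
$$|m_{\nu^+}(x)-m_{\nu^-}(x)|\le8e^{-\Psi_N(k)/2}\,m_\tau(x)\quad\text{for all }x.$$

*(iii) If $k\Delta<\pi$ and $0<u<1$, then $\nu^-\{|\theta-a|>R/k\}\le C/R$ for all $R>0$, where $C$ is an absolute constant.*

*Proof.* If $k\Delta\ge\pi$ or $u\in\{0,1\}$, then $g(u,s)=u$. In that case let both measures put mass $1-u$ at $b$ and $u$ at $a$.

Otherwise, relabel the alleles if necessary so that $a<b$. We construct the measures on the circle and then fold them onto $[0,\pi]$ by identifying $\theta$ with $-\theta$. Folding preserves each $p_x$, cannot reduce the atoms at $a$ and $b$, and cannot increase distance from $a$.

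*Construction.* For $\phi\in(0,\pi-k\Delta)$, to be chosen, put $\phi'=\phi+k\Delta$, $\psi(z)=k(z-a)+\phi$ and
$$K(z)=\frac{\sin(\Delta/2)}{2\sin\frac{z-a}2\,\sin\frac{z-b}2\,\sin\psi(z)}.$$
This has period $2\pi$. Its poles in $[a,a+2\pi)$ are simple. They lie at $a$, at $b$, and at the points $z_r=a+(r\pi-\phi)/k\in(b,a+2\pi)$ for $r=1,\dots,2k$. The respective residues are
$$-\frac1{\sin\phi},\qquad\frac1{\sin\phi'},\qquad(-1)^rw_r,\quad\text{where }w_r=\frac{\sin(\Delta/2)}{2k\sin\frac{z_r-a}2\sin\frac{z_r-b}2}>0.$$
Let $\Lambda$ be the signed measure with these residues as masses. For any trigonometric polynomial $H$ and any $y>0$, the residue theorem gives
$$\int H\,d\Lambda=\frac1{2\pi i}\int_0^{2\pi}\big[(KH)(v-iy)-(KH)(v+iy)\big]\,dv.\tag{8}$$
As $y\to\infty$, $|K(v\pm iy)|=O(e^{-(k+1)y})$. Hence $\int H\,d\Lambda=0$ whenever $H$ has degree at most $k$.

Taking $H=1$ shows that the positive and negative parts of $\Lambda$ have the same mass $Z\ge1/\sin\phi\ge1$. Let $\nu^+$ and $\nu^-$ be these parts divided by $Z$. When $k=N$, taking $H=p_x$ proves (i).

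*The atoms.* Let $W_+$ and $W_-$ be the sums of $w_r$ over even and odd $r$. Taking $H=\cos^2(\psi/2)$ and $H=\sin^2(\psi/2)$ gives
$$W_+=\tfrac12\big(\cot\tfrac\phi2-\cot\tfrac{\phi'}2\big),\qquad W_-=\tfrac12\big(\tan\tfrac{\phi'}2-\tan\tfrac\phi2\big).$$
Since $\sin((\phi'-\phi)/2)=\sqrt s$, before folding we have
$$\frac{1-\nu^+\{b\}}{\nu^+\{b\}}=W_+\sin\phi'=\sqrt s\,\frac{\cos(\phi'/2)}{\sin(\phi/2)},$$
$$\frac{\nu^-\{a\}}{1-\nu^-\{a\}}=\frac1{W_-\sin\phi}=\frac1{\sqrt s}\,\frac{\cos(\phi'/2)}{\sin(\phi/2)}.$$
The first expression runs continuously from $\infty$ to $0$ as $\phi$ crosses its range. Choose $\phi$ to make it $u/(1-u)$. The second is then $u/((1-u)s)$, so $\nu^-\{a\}=g(u,s)$.

*Part (ii).* For $z=v\pm iy$,
$$|\sin(z/2)|^2=\tfrac12(\cosh y-\cos v),\qquad|\cos(z/2)|^2=\tfrac12(\cosh y+\cos v).$$
Thus $|p_x(z)|=(\cosh y)^Np_x(\vartheta(v))$, where $\vartheta(v)=\arccos(\cos v/\cosh y)$.

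Let $\tau$ be the law of $\vartheta(v)$ when $v$ has density proportional to $|K(v+iy)|=|K(v-iy)|$. From (8) and $Z\ge1$,
$$|m_{\nu^+}(x)-m_{\nu^-}(x)|\le m_\tau(x)\,\frac{(\cosh y)^N}{\pi}\int_0^{2\pi}|K(v+iy)|\,dv.$$
We have $|\sin\psi(z)|\ge\sinh ky$ and $\sin(\Delta/2)\le\pi/(2k)$. Together with the Cauchy–Schwarz inequality and $\int_0^{2\pi}dv/(\cosh y-\cos v)=2\pi/\sinh y$, these give
$$\int_0^{2\pi}|K(v+iy)|\,dv\le\frac{2\pi\sin(\Delta/2)}{\sinh y\,\sinh ky}\le\frac{\pi^2}{ky\sinh ky}.$$
Choose $y$ with $\tanh y=k/N$. By (5), $e^{-ky}(\cosh y)^N=e^{-\Psi_N(k)/2}$ and $ky\ge\Psi_N(k)/2\ge1$. Since $2\pi/(1-e^{-2})<8$, part (ii) follows.

*Part (iii).* A point $z_r$ at circular distance at least $d$ from both $a$ and $b$ has $w_r\le\pi^3/(4k^2d^2)$. The points are spaced $\pi/k$ apart, and $b$ is within $\pi/k$ of $a$. Summing over the points beyond $R/k$ gives $O(1/R)$ for $R\ge2\pi$. Smaller $R$ are covered by enlarging $C$. ∎

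*Proof of theorem 1(ii).* In this proof $\delta$ is a fixed number with $0<7\delta<\min(\xi,1)$. Let $k=\min(N,\lceil(1+\delta)\kappa\rceil)$, so that $\kappa\le k\le(1+2\delta)\kappa$ for large $M$. If $k<N$, then $\Psi_N(\kappa)=\log M$, and convexity gives $\Psi_N(k)\ge(1+\delta)\log M$.

Apply lemma 3 to each hit with $u=(1-2\delta)u_j^*$, taking $\tau_j$ to be arbitrary if $k=N$. Define product priors $\Pi^\pm$ with factors
$$\Pi_j^\pm=(1-\delta\epsilon)\nu_j^\pm+\delta\epsilon\,\tau_j.$$

If $k=N$, the two laws of the data coincide. Otherwise both marginal laws of $X_j$ are at least $\delta\epsilon\,m_{\tau_j}$. By lemma 3(ii), their $\chi^2$ divergence is at most $64M^{-1-\delta}/(\delta\epsilon)$. Since $1+\chi^2$ is multiplicative over independent coordinates, the total variation distance between the two laws of $(X_1,\dots,X_M)$ tends to zero.

Under $\Pi^+$, the expected proportion of discordant hits is at most $(1-\delta)\epsilon$. By Chebyshev's inequality, $\Pi^+(\Theta_\epsilon)\to1$.

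Replacing $\kappa$ by $k$ multiplies $s_j$ by at most $(1+2\delta)^2$, because $\sin(\frac12\min(x,\pi))$ is concave and vanishes at 0. For $\lambda\ge1$, both $g(u,\lambda s)$ and $g(u/\lambda,s)$ are at least $g(u,s)/\lambda$. Hence
$$\Pi_j^-\{a_j\}\ge\frac{(1-\delta)(1-2\delta)}{(1+2\delta)^2}\,g(u_j^*,s_j)\ge(1-7\delta)\,g(u_j^*,s_j).\tag{9}$$
It follows that $\Pi^-(F>Q-\xi)\to1$.

By validity, the event $U\le Q-\xi$ has probability at most $\eta+o(1)$ under $\Pi^-$, and therefore also under $\Pi^+$. Its probability under $\Pi^+$ is at least $\Pi^+(\Theta_\epsilon)\inf_{\theta\in\Theta_\epsilon}\Pr_\theta(U\le Q-\xi)$, which gives the result. ∎

### 1.4 Confirmation of part of the list

**Lemma 4.** *Fix $\zeta,\xi>0$. Let $\Pi^\pm$ be product priors with $\Pi^+(\Theta)\to1$, whose laws for the data are at total variation distance $o(1)$. Suppose that, for large $M$ and all $j$,*
$$g_j:=\Pi_j^-\{a_j\}\ge q+\zeta,\qquad\|m_{\Pi_j^-}-p(a_j)\|_1\le\zeta\xi/2.$$
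*Then every valid procedure has $\limsup\,\inf_{\theta\in\Theta}\Pr_\theta(|L|\ge\xi M)\le\eta$.*

*Proof.* Work under $\Pi^-$. The posterior probability that $\theta_j=a_j$ is
$$r_j=g_j\,p_{X_j}(a_j)/m_{\Pi_j^-}(X_j),$$
so $E|r_j-g_j|\le\zeta\xi/2$. The $r_j$ are independent and bounded. Hence $\sum_j|r_j-g_j|\le\zeta\xi M/2+O_p(\sqrt M)$.

Given the data and any randomisation, $L$ is fixed and the $\theta_j$ are independent. The number of false hits in $L$ is therefore at least
$$\sum_{j\in L}r_j-O_p(\sqrt M)\ge(q+\zeta)|L|-\zeta\xi M/2-O_p(\sqrt M).$$
Outside an event of probability $o(1)$, this exceeds $q|L|$ whenever $|L|\ge\xi M$. Validity then gives $\Pr(|L|\ge\xi M)\le\eta+o(1)$. This bound transfers to $\Pi^+$, and then to the infimum over $\Theta$, as in the previous proof. ∎

*Proof of theorem 2.* By (3), $Q$ is a continuous function of $\kappa\Delta$. It is strictly decreasing on $(0,\pi]$, constant thereafter, and equal to $q$ at $\omega<\pi$. Also, $N^*$ is the least real $N$ with $\kappa\Delta\ge\omega$.

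(i) By (6), $\liminf\kappa\Delta>\omega$, so $\limsup Q<q$. Theorem 1(i) shows that the procedure succeeds. It makes an error only when $U\le q<F$, so it is valid.

(ii) By (6), $\limsup\kappa\Delta<\omega$. Hence $Q\ge q+2\zeta$ for some $\zeta>0$ and all large $M$. Given $\xi>0$, use the priors of appendix 1.3 with $u_j^*=\epsilon$, choosing $\delta$ so that
$$7\delta\le\zeta,\qquad 6\delta\le\zeta\xi,\qquad(1+2\delta)\omega<\pi.$$
Then (9) gives $g_j\ge q+\zeta$, and $k\Delta<\pi$. By (4) and lemma 3(iii),
$$\|m_{\Pi_j^-}-p(a_j)\|_1\le2\delta+R\sqrt N/k+2C/R.$$
With $R=(k^2/N)^{1/4}$, this is $2\delta+o(1)$ by (6). Lemma 4 now applies with $\Theta=\Theta_\epsilon$. ∎

### 1.5 Bounded discordance

*Proof of proposition 1.* Put $d_j=\mu(a_j)-\mu(b_j)$. Under (A), $|d_j|$ is of order $\Delta$, uniformly in $j$.

For the first claim, take $P_j(\mu)=(\mu-\mu(b_j))^2/d_j^2$ and $T=M^{-1}\sum_j\hat P_j$. The mean $m$ of $T$ is at least $F$ for every $\theta$, and at most $\epsilon$ on $\Theta_\epsilon^\circ$. The identity in (7) holds for any polynomial of degree at most $N$, and gives
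$$\mathrm{var}_\mu(\hat P_j)\le\frac{P_j(\mu)}{Nd_j^2}+\frac1{8N(N-1)d_j^4}.$$
If $N\Delta^2\sqrt M\to\infty$, then $\mathrm{var}(T)\le o(1)(1+m)$, uniformly in $\theta$.

Confirm all hits if $T\le(q+\epsilon)/2$, and none otherwise. By Chebyshev's inequality, the probability of confirmation tends to 0 uniformly over $m\ge q$, and to 1 uniformly over $m\le\epsilon$. The procedure therefore succeeds on $\Theta_\epsilon^\circ$ and is valid for large $M$. For the remaining $M$, confirm nothing.

For the second claim, let $\Pi^+$ be the point mass at $\theta=b$, and fix $q'\in(q,1)$. Under $\Pi^-$, set $\mu(\theta_j)=\mu(b_j)+D_j$ independently for each $j$. Here $D_j=d_j$ with probability $q'$, and $D_j=-q'd_j/(1-q')$ otherwise. These frequencies lie in $[0,1]$ for small $\Delta$, and $ED_j=0$.

With $D_j'$ an independent copy of $D_j$, the $\chi^2$ divergence at hit $j$ is
$$E\Big(1+\frac{D_jD_j'}{\mu(b_j)(1-\mu(b_j))}\Big)^N-1=O(N^2\Delta^4)=o(1/M),$$
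since the linear term vanishes. Also $\|m_{\Pi_j^-}-p(a_j)\|_1=O(\sqrt N\Delta)=o(1)$ by (4). Lemma 4 applies with $\zeta=q'-q$ and $\Theta=\Theta_\epsilon^\circ$. ∎
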